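\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,times,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dev}{\mathrm{dev}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Finding Sharper Cheeger Cuts in Hypergraphs\\ via a Matrix Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph of conductance $\phi_G$, Cheeger's inequality produces a set of conductance at most $2\sqrt{\phi_G}$.
Ikeda, Miyauchi, Takai, and Yoshida obtained a bound of this order for hypergraphs from a nonlinear heat equation, under a non-orthogonality assumption and without a bound on the diffusion time.
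The known polynomial-time guarantee for general hypergraphs is $O(\sqrt{\phi_G\log r})$, where $r$ is the largest size of a hyperedge.

We study an equation that evolves the whole heat kernel at once.
Its analysis needs no assumption, and leads to a randomized polynomial-time algorithm that finds a set of conductance $O(\sqrt{\phi_G\log\bar r/\bar r})$, where $\bar r$ is the \emph{average} size of a hyperedge.
The leading constant is explicit: as $\phi_G\to0$, the conductance is at most $(\sqrt{2/\pi}+o(1))\sqrt{\phi_G}$ for all hypergraphs, and at most $(2/\pi+o(1))\sqrt{\phi_G}$ for graphs.
The constant in the underlying inequality is best possible for every hyperedge size.
The bound in terms of $\bar r$ extends to directed hypergraphs.
\end{abstract}

\section{Introduction}

Spectral clustering looks for a set of vertices that is only weakly attached to the rest of a graph.
Let $G=(V,E,w)$ be a connected weighted graph or hypergraph with $n$ vertices, in which every hyperedge has at least two vertices.
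Write $d(v)=\sum_{e\ni v}w(e)$ and $\vol(S)=\sum_{v\in S}d(v)$, and let $\partial S$ consist of the hyperedges that meet both $S$ and $V\setminus S$.
The quality of a set $\emptyset\subsetneq S\subsetneq V$ is measured by its \emph{conductance}
\[
  \phi_G(S):=\frac{w(\partial S)}{\min\{\vol(S),\vol(V\setminus S)\}},
\]
and we put $\phi_G:=\min_S\phi_G(S)$.
For graphs, Cheeger's inequality~\cite{Alon,AM} reads $\lambda_G/2\le\phi_G\le\sqrt{2\lambda_G}$, where $\lambda_G$ is the spectral gap of the normalized Laplacian.
Its proof turns an eigenvector into a \emph{Cheeger cut}, of conductance at most $2\sqrt{\phi_G}$.

For hypergraphs the Laplacian is nonlinear, and its spectral gap can only be approximated~\cite{CLTZ,Yoshida}.
The resulting algorithms find a set of conductance $O(\sqrt{\phi_G\log r})$, where $r=\max_e|e|$~\cite{CLTZ,LTW}.
Ikeda, Miyauchi, Takai, and Yoshida~\cite{IMTY} proposed to avoid this loss by diffusing heat from a single vertex.
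Their main theorem bounds the conductance of a sweep set by the square root of the decay rate of the heat at time $T$.
To compare that rate with $\phi_G$, they assume that the heat is not orthogonal to the second eigenvector of an auxiliary graph.
They then reach conductance about $2\sqrt{\phi_G}$ when $T$ is sufficiently large.
This leaves two questions.
Can the decay rate be controlled with no assumption and at an explicit time?
And what is the exact relation between the decay rate and the conductance that one can extract?

We answer both questions for the following \emph{matrix heat equation}:
\begin{equation}
  K_t=e^{-M_t},\qquad \frac{dM_t}{dt}\in\ca L_G(K_t),\qquad M_0=0. \tag{HE}\label{eq:HE}
\end{equation}
Here $K_t$ is an operator on the functions of mean zero, which plays the role of the heat kernel.
The Laplacian $\ca L_G$ is the subdifferential of a convex energy defined in Section~\ref{sec:pre}.
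The equation has a global solution, and its \emph{decay rate} is
\[
  g(T)=-\left.\frac{d}{dt}\ln\tr K_t\right|_{t=T}.
\]

The kernel of $K_T$ is the Gram matrix of some vectors $\{X_v\}_{v\in V}$.
With a standard Gaussian vector $\zeta$, define $\bm\delta_u,\bm z\in\RR^V$ by
\begin{equation}\label{eq:vectors}
  \bm\delta_u(v)=\|X_u-X_v\|^2\quad(u\in V),\qquad
  \bm z(v)=\begin{cases}\|X_v\|^2&\text{if }\langle\zeta,X_v\rangle>0,\\0&\text{otherwise.}\end{cases}
\end{equation}
A \emph{sweep set} of $\bm x\in\RR^V$ is a nonempty proper subset of $V$ of the form $\{v\mid\bm x(v)>\theta\}$.
Let $\kappa_T$ be the least conductance of a sweep set of one of the $n+1$ vectors in~\eqref{eq:vectors}.

Our bound involves the constants $\omega_k:=\sup\{\Ex\max_{i\le k}\langle\zeta,y_i\rangle\mid\|y_1\|,\dots,\|y_k\|\le1\}$.
They satisfy $\omega_2^2=2/\pi$ and $\omega_k^2\le\min\{k/2,\,2\ln k\}$.
Put
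\[
  \Lambda_G:=\frac4\pi\cdot\frac{\sum_{e\in E}w(e)\,\omega_{|e|}^2}{\vol(V)},\qquad
  \Psi_G(x):=\Bigl((\Lambda_Gx)^{1/4}+8\sqrt x\Bigr)^2 .
\]
Thus $\Psi_G(x)=(1+o(1))\sqrt{\Lambda_Gx}$ as $x/\Lambda_G\to0$.

\begin{thm}\label{thm:main}
For every hypergraph $G$, every solution of~\eqref{eq:HE}, and every $T>0$, the following hold.
\begin{enumerate}
\item[(i)] $g(T)\le\phi_G+(\ln n)/T$.
\item[(ii)] For every $\eta\in(0,1]$, we have $\kappa_T\le(1+\eta)\Psi_G(g(T))$ with probability at least $\eta/4$.
\end{enumerate}
\end{thm}

Consequently, if $T\ge(\ln n)/(\eta\phi_G)$, then Algorithm~\ref{alg:main} returns a set of conductance at most $(1+\eta)^2\Psi_G(\phi_G)$ with probability at least $3/4$.
The dependence of the running time on $1/\phi_G$ can be removed by computing a kernel of nearly minimum energy directly.
Let $\bar r:=\sum_ew(e)|e|/w(E)$ be the average size of a hyperedge.

\begin{cor}\label{cor:main}
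Given $G$ and $\eta\in(0,1]$, one can find, with probability at least $3/4$ and in time polynomial in the input length and $1/\eta$, a set $S$ with $\phi_G(S)\le(1+\eta)\Psi_G(\phi_G)$.
Moreover, with absolute implied constants,
\begin{enumerate}
\item[(a)] $\Psi_G(\phi_G)=O\bigl(\sqrt{\phi_G\ln\bar r/\bar r}\,\bigr)$ for every hypergraph;
\item[(b)] $\Psi_G(\phi_G)\le\sqrt{2/\pi}\,\sqrt{\phi_G}+O(\phi_G^{3/4})$ for every hypergraph;
\item[(c)] $\Psi_G(\phi_G)=(2/\pi)\sqrt{\phi_G}+O(\phi_G^{3/4})$ for every graph.
\end{enumerate}
\end{cor}

\begin{algorithm}[t]
\caption{Cheeger cuts from the matrix heat equation}\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A hypergraph $G$, a time $T>0$, and $\eta\in(0,1]$}
\Output{A set $S\subseteq V$}
Solve~\eqref{eq:HE} up to time $T$\;
From $K_T$, form $\bm\delta_u$ for all $u\in V$, and $\lceil8/\eta\rceil$ independent copies of $\bm z$\;
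\Return{\textup{a sweep set of least conductance among those of all these vectors}}
\end{algorithm}

Part (a) goes below the order $\sqrt{\phi_G}$ whenever the hyperedges are large on average, even if some of them are ordinary edges and others are arbitrarily large.
Part (c) improves the leading constant of the classical Cheeger cut by a factor of $\pi$.

Theorem~\ref{thm:main} and the first assertion of Corollary~\ref{cor:main} remain true when volumes are measured by arbitrary positive vertex weights instead of degrees.
For example, take unit vertex weights, and let the hyperedges be the closed neighborhoods in a graph of average degree $\bar d$.
Conductance then becomes symmetric vertex expansion $\psi$, and $\Lambda_G\le(8/\pi)\ln(\bar d+1)$.
Since the optimal $\psi$ is at most $3$, we obtain a set of expansion $O(\sqrt{\psi\ln(\bar d+1)})$.
The algorithm of Louis, Raghavendra, and Vempala~\cite{LRV} has the maximum degree in place of $\bar d$.

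The leading term in Theorem~\ref{thm:main}(ii) cannot be improved by any other way of choosing the set.

\begin{thm}\label{thm:sharp}
For every integer $k\ge2$ and every $\epsilon>0$, there is a hypergraph $G$ with $k-\epsilon\le\bar r\le r\le k$ such that every solution of~\eqref{eq:HE} satisfies, for all large $T$,
\[
  g(T)\le\epsilon\qquad\text{and}\qquad\phi_G\ge(1-\epsilon)\sqrt{\Lambda_G\,g(T)}.
\]
\end{thm}

This theorem concerns the relation between conductance and the decay rate.
We do not know whether a different polynomial-time algorithm can beat the constant $2/\pi$ in Corollary~\ref{cor:main}(c).

Finally, an explicit Euler scheme simulates~\eqref{eq:HE} well enough for our purpose.

\begin{thm}\label{thm:euler}
Let $\epsilon\in(0,1]$.
In $O(\epsilon^{-2}\log n)$ Euler steps, each taking polynomial time, one can compute a kernel to which Theorem~\ref{thm:main}(ii) applies with $\phi_G+\epsilon$ in place of $g(T)$.
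\end{thm}

\subsection{Directed hypergraphs}

In a directed hypergraph, each hyperedge $e$ is the union of a nonempty tail set and a nonempty head set.
It \emph{leaves} $S$ if its tail meets $S$ and its head meets $V\setminus S$.
The numerator of $\phi_G(S)$ is now the smaller of the weights leaving $S$ and leaving $V\setminus S$.
Degrees, volumes, and $\bar r$ are defined as before.

\begin{thm}\label{thm:directed}
A randomized polynomial-time algorithm finds, in every directed hypergraph, a set of conductance $O(\sqrt{\phi_G\ln\bar r/\bar r})$ with probability at least $3/4$.
\end{thm}

For directed graphs this is $O(\sqrt{\phi_G})$, to be compared with $O(\sqrt{\phi_G\log(1/\phi_G)})$ in~\cite{LTW}.

\subsection{Sketch of proof}

Chung's argument for graphs~\cite{Chung} bounds the decay of heat in two ways.
A set of small conductance forces slow decay, and slow decay forces a good sweep set.
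The first step uses the superposition of solutions, which fails for the equation of~\cite{IMTY}.
In~\eqref{eq:HE}, however, the exponent $M_T$ is an integral of linear operators, and each of them has a small Rayleigh quotient on the centered indicator of an optimal set.
Hence $\tr K_T\ge e^{-T\phi_G}$.
Since the decay rate is non-increasing, part (i) follows.

For part (ii), we include in the energy the total variation of the vectors $\bm\delta_u$.
If none of them has a good sweep set, then each $\bm\delta_u$ is close to a constant, on average over $u$.
This means that most of the vectors $X_v$ have almost the same length and are almost orthogonal to each other.
A random hyperplane then divides the volume almost evenly, and it cuts a hyperedge $e$ with probability about $\sqrt{2/\pi}\,\omega_{|e|}$ times the radius of $e$.
We sum these probabilities with a single application of the Cauchy--Schwarz inequality over all hyperedges.
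No hyperedge is charged to the degrees of its own vertices, and this is why only an average of the sizes appears.

\subsection{Related work}

The closest work is~\cite{IMTY}.
Our equation differs from theirs, and we make no claim about their diffusion from a single vertex.
Ameranis et al.~\cite{ACDOT} gave a discrete-time version of that diffusion, with a clustering guarantee that assumes a suitable distribution of starting vertices.
Lau, Tung, and Wang~\cite{LTW} derived the bound $O(\sqrt{\phi_G\log r})$ from reweighted eigenvalues.
Kamal and Bagchi~\cite{KB} give a spectral algorithm whose guarantee is stated in terms of a different quantity, the diffusion conductance.

For $r$-uniform hypergraphs, the factor $\sqrt{\log r/r}$ already appears in the work of Louis and Makarychev~\cite{LM}, together with the maximum degree.
Our contributions are the dependence on the average size in arbitrary hypergraphs, and the leading constants.
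The $O(\sqrt{\log n})$-approximation algorithms~\cite{ARV,LM} are incomparable with ours, and are better when $\phi_G$ is very small in terms of $n$.

Under the small set expansion hypothesis~\cite{RS}, the order $\sqrt{\psi\log d}$ is optimal for vertex expansion in graphs of maximum degree $d$~\cite{LRV}.
Chan et al.~\cite{CLTZ} transfer this hardness to hypergraphs, and their introduction quotes it as $\Omega(\sqrt{\mathrm{OPT}\log r})$.
That form corresponds to measuring a set by its cardinality.
For a $d$-regular graph, the hypergraph of closed neighborhoods has $r=d+1$ and $\phi_G=\psi/r$.
The threshold therefore becomes $\sqrt{\phi_G\log r/r}$, which is the order in Corollary~\ref{cor:main}(a).

Several of our tools are borrowed.
Equation~\eqref{eq:HE} is a continuous-time form of the matrix multiplicative weights method of Arora and Kale~\cite{AK}, which was connected with heat kernels in~\cite{OSV} and applied to hypergraphs in~\cite{LTW2}.
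The distinction between embeddings that have a good ball and embeddings that are spread out goes back to~\cite{LR,ARV}.
Hyperplane rounding is due to Goemans and Williamson~\cite{GW}, and the use of small average correlation to obtain balance is due to Raghavendra and Tan~\cite{RT}.
The examples for Theorem~\ref{thm:sharp} follow the constructions in~\cite{FS,LRV}, and the vertex potentials for Theorem~\ref{thm:directed} follow~\cite{ACMM,LTW}.

\subsection{Organization}

Section~\ref{sec:pre} defines the energy and the Laplacian.
Section~\ref{sec:heat} analyzes the decay rate, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}.
Section~\ref{sec:exist} shows that solutions exist.
Section~\ref{sec:compute} proves Theorem~\ref{thm:euler} and Corollary~\ref{cor:main}.
The appendices contain the proof of Theorem~\ref{thm:sharp}, two lemmas deferred from Section~\ref{sec:main}, and the proof of Theorem~\ref{thm:directed}.

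\section{Preliminaries}\label{sec:pre}

Through Section~\ref{sec:exist}, we allow $\vol(S)=\sum_{v\in S}m(v)$ for an arbitrary $m\colon V\to\RR_{>0}$.
Put $\nu(v)=m(v)/\vol(V)$ and $\bar w(e)=w(e)/\vol(V)$.
We write $\Av_v$ for the average over $v\sim\nu$, and $\Ex$ for the expectation over other randomness.
For $\bm x\in\RR^V$ and $S\subseteq V$, let
\[
  F(\bm x)=\sum_{e\in E}\bar w(e)\max_{u,v\in e}\bigl(\bm x(u)-\bm x(v)\bigr),\quad
  \dev(\bm x)=\min_{c\in\RR}\Av_v|\bm x(v)-c|,\quad
  \beta(S)=\min\{\nu(S),1-\nu(S)\}.
\]
Then $\phi_G(S)=F(\1_S)/\beta(S)$.
Both $F$ and $\dev$ are seminorms that vanish on constants.
The minimum defining $\dev$ is attained at a median, and the triangle inequality gives
\begin{equation}\label{eq:mean}
  \Av_v|\bm x(v)-\Av_u\bm x(u)|\le2\,\dev(\bm x).
\end{equation}

\begin{lem}\label{lem:sweep}
If every sweep set of $\bm x$ has conductance at least $\kappa$, then $\kappa\,\dev(\bm x)\le F(\bm x)$.
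\end{lem}
\begin{proof}
For $S_\theta=\{v\mid\bm x(v)>\theta\}$, we have $F(\bm x)=\int_\RR F(\1_{S_\theta})\,d\theta$ and $\dev(\bm x)=\int_\RR\beta(S_\theta)\,d\theta$.
\end{proof}

We also record the bounds on $\omega_k$ used above.
Let $N_1,\dots,N_k$ be centered jointly Gaussian variables of variance at most $1$.
The identity $\Ex\max\{N_1,N_2\}=\frac12\Ex|N_1-N_2|$ gives $\omega_2=\sqrt{2/\pi}$, and clearly $\omega_k\ge\omega_2$.
The inequality $\max_iN_i\le(\sum_i(N_i)_+^2)^{1/2}$ gives $\omega_k^2\le k/2$.
Finally, $\omega_k^2\le2\ln k$ is the usual bound from the moment generating function.

\subsection{Laplacian for kernels}

Let $\ca H=\{\bm x\in\RR^V\mid\Av_v\bm x(v)=0\}$, with the inner product $\Av_v\bm x(v)\bm y(v)$.
Let $\ca S$ be the space of self-adjoint operators on $\ca H$, with $\langle A,K\rangle=\tr(AK)$.
If $K\in\ca S$ has orthonormal eigenvectors $\bm f_i$ and eigenvalues $\lambda_i$, its \emph{kernel} is $K(u,v)=\sum_i\lambda_i\bm f_i(u)\bm f_i(v)$.
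The kernel depends linearly on $K$.
Put
\[
  \bm h(v)=K(v,v),\qquad \bm\delta_u(v)=\bm h(u)+\bm h(v)-2K(u,v).
\]
The operators $K\succeq0$ correspond exactly to the Gram kernels $K(u,v)=\langle X_u,X_v\rangle$ with $\Av_vX_v=0$.
For these, $\tr K=\Av_v\|X_v\|^2$, and $\bm\delta_u$ agrees with~\eqref{eq:vectors}.

For a hyperedge $e$, define
\[
  R_e(K)=\max_p\ \frac12\sum_{u,v\in e}p(u)p(v)\bm\delta_u(v),
\]
where $p$ ranges over the probability distributions on $e$.
If $K\succeq0$, the expression being maximized equals $\min_c\sum_{v\in e}p(v)\|X_v-c\|^2$.
By the minimax theorem, $R_e(K)$ is then the squared radius of the smallest ball containing $\{X_v\}_{v\in e}$.
The \emph{energy} is
\[
  \ca E(K)=\max\{\ca Q(K),\ca T(K)\},\qquad\text{where}\quad
  \ca Q(K)=2\sum_{e\in E}\bar w(e)R_e(K),\quad
  \ca T(K)=\frac12\Av_uF(\bm\delta_u).
\]
It is finite, convex, and positively homogeneous on $\ca S$.
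The \emph{Laplacian} is its subdifferential:
\begin{equation}\label{eq:laplacian}
  \ca L_G(K)=\bigl\{A\in\ca S\ \big|\ \langle A,K\rangle=\ca E(K),\ \ \langle A,K'\rangle\le\ca E(K')\text{ for all }K'\in\ca S\bigr\}.
\end{equation}

To explain the terminology, suppose that $G$ is a graph, $m=d$, and the term $\ca T$ is omitted.
Then $\ca Q(K)=\frac12\tr(LK)$ for $K\succeq0$, where $L$ is the normalized Laplacian.
The solution of~\eqref{eq:HE} is then the usual heat kernel $e^{-tL/2}$.

Let $\gamma_G=\min\{\ca E(K)\mid K\succeq0,\ \tr K=1\}$.
It is positive because $G$ is connected.

\begin{lem}\label{lem:relax}
$\gamma_G\le\phi_G$.
\end{lem}
\begin{proof}
Choose an optimal set $S$ with $s=\nu(S)\le1/2$, and let $K$ be the Gram kernel of the scalars $X_v=\1_S(v)-s$.
Then $R_e(K)$ is $1/4$ for $e\in\partial S$ and $0$ otherwise.
Each $\bm\delta_u$ equals $\1_S$ or $\1_{V\setminus S}$.
Therefore $\ca Q(K)=\ca T(K)=F(\1_S)/2=\phi_Gs/2\le\phi_G\,s(1-s)=\phi_G\tr K$.
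\end{proof}

\section{Properties of Solutions to the Matrix Heat Equation}\label{sec:heat}

A \emph{solution} of~\eqref{eq:HE} is a locally absolutely continuous curve $M_t\in\ca S$ with $M_0=0$, such that $A_t:=dM_t/dt$ lies in $\ca L_G(K_t)$ for almost all $t$.
Write $Z(t)=\tr K_t$ and $P_t=K_t/Z(t)$.
By~\eqref{eq:laplacian}, we have $Z'(t)=-\langle A_t,K_t\rangle=-\ca E(K_t)$ almost everywhere.
The right-hand side is continuous, so this identity holds for every $t$.
Hence
\begin{equation}\label{eq:rate}
  g(t)=\ca E(P_t).
\end{equation}

\begin{prop}\label{prop:decay}
The function $g$ is non-increasing, and $\gamma_G\le g(T)\le\gamma_G+(\ln n)/T$ for all $T>0$.
\end{prop}
\begin{proof}
The operators $A_t$ lie in the compact set $\ca L_G(0)$, so $M_t$ and $g$ are locally Lipschitz.
Fix a time $t$ at which both are differentiable and $A_t\in\ca L_G(K_t)$.
The function $s\mapsto g(s)-\langle A_t,P_s\rangle$ is non-negative and vanishes at $s=t$.
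Thus $g'(t)=\langle A_t,dP_t/dt\rangle$.
The function $\Theta(M)=\ln\tr e^{-M}$ is smooth and convex (see, e.g.,~\cite{Carlen}), and $\nabla\Theta(M_t)=-P_t$.
It follows that
\[
  g'(t)=-\nabla^2\Theta(M_t)[A_t,A_t]\le0 .
\]

Let $P^*$ attain $\gamma_G$.
By~\eqref{eq:laplacian},
\[
  \lambda_{\min}(M_T)\le\langle M_T,P^*\rangle=\int_0^T\langle A_t,P^*\rangle\,dt\le T\gamma_G,
\]
and so $Z(T)\ge e^{-T\gamma_G}$.
Since $Z(0)=n-1$, we obtain
\[
  Tg(T)\le\int_0^Tg(t)\,dt=\ln Z(0)-\ln Z(T)\le\ln n+T\gamma_G .
\]
The lower bound on $g(T)$ is immediate from~\eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We need two lemmas, which are proved in Appendix~\ref{sec:lemmas}.
The first describes a kernel for which no vector $\bm\delta_u$ has a good sweep set.

\begin{lem}\label{lem:spread}
Let $K\succeq0$ satisfy $\tr K=1$ and $\ca T(K)\le g$.
Suppose that every sweep set of every $\bm\delta_u$ has conductance at least $\kappa>0$.
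Then
\[
  F(\bm h)\le2g,\qquad \Av_v(1-\bm h(v))_+\le\frac{2g}{\kappa},\qquad \Av_{u,v}|K(u,v)|\le\frac{4g}{\kappa}.
\]
\end{lem}

The second bounds the probability that a random hyperplane cuts a hyperedge.

\begin{lem}\label{lem:hyperplane}
If unit vectors $Y_1,\dots,Y_k$ lie in a ball of radius $\rho$, then the probability that the numbers $\langle\zeta,Y_i\rangle$ do not all have the same sign is at most $\sqrt{2/\pi}\,\omega_k\,\rho+\rho^2$.
\end{lem}

Together they give a rounding theorem for arbitrary kernels.

\begin{thm}\label{thm:round}
Let $K\succeq0$ satisfy $\tr K=1$ and $\ca E(K)\le g$, and let $\eta\in(0,1]$.
Either some $\bm\delta_u$ has a sweep set of conductance less than $\Psi_G(g)$, or, with probability at least $\eta/4$, the vector $\bm z$ has a sweep set of conductance less than $(1+\eta)\Psi_G(g)$.
\end{thm}
\begin{proof}
Put $\kappa=\Psi_G(g)$ and $\varepsilon=\sqrt{g/\kappa}$.
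The definition of $\Psi_G$ gives
\begin{equation}\label{eq:eps}
  0<\varepsilon<1/8,\qquad g=\kappa\varepsilon^2,\qquad \sqrt{\Lambda_Gg}=\kappa(1-8\varepsilon)^2 .
\end{equation}
Assume that the first alternative fails, so that Lemma~\ref{lem:spread} applies.
Choose $\theta$ uniformly from $[1-4\varepsilon,1-2\varepsilon]$, independently of $\zeta$, and let
\[
  U=\{v\mid\bm h(v)>\theta\},\qquad S=\{v\in U\mid\langle\zeta,X_v\rangle>0\}=\{v\mid\bm z(v)>\theta\}.
\]

\emph{The cut.}
A hyperedge in $\partial S$ either belongs to $\partial U$, or is contained in $U$ and is cut by the hyperplane.
The first kind contributes at most $\Ex F(\1_U)\le F(\bm h)/(2\varepsilon)\le\kappa\varepsilon$ to $\Ex F(\1_S)$.

For the second kind, fix $\theta$.
The map $y\mapsto y/\max\{\sqrt\theta,\|y\|\}$ is a rescaled projection onto a ball, so it is $\theta^{-1/2}$-Lipschitz.
Hence, for $e\subseteq U$, the unit vectors $X_v/\|X_v\|$ with $v\in e$ lie in a ball of radius $\sqrt{R_e(K)/(1-4\varepsilon)}$.
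Since $\sum_e\bar w(e)R_e(K)\le g/2$, the Cauchy--Schwarz inequality gives
\[
  \sqrt{\frac2\pi}\sum_e\bar w(e)\,\omega_{|e|}\sqrt{R_e(K)}
  \le\sqrt{\frac2\pi}\cdot\sqrt{\frac{\pi\Lambda_G}4}\cdot\sqrt{\frac g2}=\frac12\sqrt{\Lambda_Gg}.
\]
By Lemma~\ref{lem:hyperplane} and~\eqref{eq:eps}, we conclude that
\begin{equation}\label{eq:num}
  \Ex F(\1_S)\le\kappa\varepsilon+\frac{\sqrt{\Lambda_Gg}}{2\sqrt{1-4\varepsilon}}+\frac g{2(1-4\varepsilon)}
  \le\frac\kappa2\Bigl(2\varepsilon+(1-8\varepsilon)+\frac\varepsilon4\Bigr)\le\frac\kappa2(1-4\varepsilon).
\end{equation}
Here we used $1-8\varepsilon\le\sqrt{1-4\varepsilon}$ and $1-4\varepsilon\ge1/2$.

\emph{The balance.}
Again fix $\theta$.
Every $v\notin U$ has $1-\bm h(v)\ge2\varepsilon$.
So Lemma~\ref{lem:spread} and Markov's inequality give $\nu(U)\ge1-\varepsilon$.
Let $b=\Av_v[\1_U(v)\sgn\langle\zeta,X_v\rangle]$.
Almost surely, $\nu(S)=(\nu(U)+b)/2$ and $\nu(U\setminus S)=(\nu(U)-b)/2$.
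Thus $\beta(S)\ge(1-\varepsilon-|b|)/2$.

The signs of two Gaussians with correlation $c$ have correlation $\frac2\pi\arcsin c$, which is at most $|c|$.
Therefore
\[
  \Ex b^2\le\Av_{u,v}\Bigl[\1_U(u)\1_U(v)\frac{|K(u,v)|}{\sqrt{\bm h(u)\bm h(v)}}\Bigr]\le\frac{4\varepsilon^2}\theta\le8\varepsilon^2 .
\]
It follows that $\Ex|b|\le3\varepsilon$, and hence
\begin{equation}\label{eq:den}
  \Ex\beta(S)\ge\frac{1-4\varepsilon}2\ge\frac14 .
\end{equation}

\emph{Conclusion.}
Let $W=(1+\eta)\kappa\beta(S)-F(\1_S)$.
By~\eqref{eq:num} and~\eqref{eq:den}, we have $\Ex W\ge\eta\kappa/4$.
Also $W\le\kappa$ always, and so $\Pr[W>0]\ge\eta/4$.
When $W>0$, we have $\beta(S)>0$, so $S$ is a sweep set of $\bm z$, and $\phi_G(S)<(1+\eta)\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:decay} and Lemma~\ref{lem:relax}.
For part (ii), apply Theorem~\ref{thm:round} to $P_T$, using~\eqref{eq:rate}.
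Rescaling $K_T$ to $P_T$ does not change the sweep sets.
\end{proof}

The guarantee stated for Algorithm~\ref{alg:main} follows, because $\Psi_G$ is increasing and $\Psi_G(cx)\le c\,\Psi_G(x)$ for $c\ge1$.

\section{Existence of Solution}\label{sec:exist}

We use the standard existence theorem for differential inclusions~\cite[Chapter~2, Section~1]{AC}.
Let $\Gamma$ be a set-valued map on a finite-dimensional space, with closed graph and with nonempty convex values contained in one compact set.
Then $dx/dt\in\Gamma(x)$ has a locally absolutely continuous solution on $[0,\infty)$ from every initial point.

\begin{prop}\label{prop:exist}
Equation~\eqref{eq:HE} has a global solution.
\end{prop}
\begin{proof}
Take $\Gamma(M)=\ca L_G(e^{-M})$.
Since $\ca E$ is finite and convex, its subdifferential has a closed graph and nonempty convex values.
By~\eqref{eq:laplacian}, these values lie in the compact set $\ca L_G(0)$.
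As $M\mapsto e^{-M}$ is continuous, the theorem applies.
\end{proof}

We neither claim nor need uniqueness, since our results hold for every solution.
Propositions~\ref{prop:decay} and~\ref{prop:exist} use only that the energy is finite, convex, and positively homogeneous.

\section{Computation and Error Analysis of Difference Approximation}\label{sec:compute}

As is customary, we disregard the errors caused by representing real numbers, including Gaussian samples, with polynomially many bits.

For $K\succeq0$, both $\ca E(K)$ and an element of $\ca L_G(K)$ can be computed in polynomial time.
Indeed, each $R_e(K)$ is the value of a convex quadratic program.
Take whichever of $\ca Q(K)$ and $\ca T(K)$ is larger, and fix the maximizers in its definition.
The resulting linear functional lies in $\ca L_G(K)$.

\begin{lem}\label{lem:norm}
If $m=d$, then every $A\in\ca L_G(K)$ has operator norm at most $2$.
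\end{lem}
\begin{proof}
Let $K'\succeq0$.
Since $m=d$, every $\bm x\ge0$ satisfies $\sum_e\bar w(e)\max_{v\in e}\bm x(v)\le\Av_v\bm x(v)$.
Using balls centered at the origin, we get $\ca Q(K')\le2\tr K'$.
Likewise, $\ca T(K')\le\frac12\Av_{u,v}\bm\delta_u(v)=\tr K'$, where $\bm\delta_u$ is formed from $K'$.
Also $\ca Q(-K')=0$ and $\ca T(-K')=\ca T(K')$.
Now~\eqref{eq:laplacian} gives $|\langle A,K'\rangle|\le2\tr K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
This is the usual analysis of matrix multiplicative weights~\cite{AK}.
Put $\alpha=\epsilon/8$ and $J=\lceil16\epsilon^{-2}\ln n\rceil$.
Starting from $M_0=0$, let $M_{j+1}=M_j+\alpha A_j$ with $A_j\in\ca L_G(e^{-M_j})$.
Write $Z_j=\tr e^{-M_j}$ and $g_j=\ca E(e^{-M_j})/Z_j$.

Lemma~\ref{lem:norm} gives $e^{-\alpha A_j}\preceq(1+4\alpha^2)I-\alpha A_j$.
By the Golden--Thompson inequality,
\[
  Z_{j+1}\le\tr\bigl(e^{-M_j}e^{-\alpha A_j}\bigr)\le Z_j(1+4\alpha^2-\alpha g_j)\le Z_j\,e^{\alpha(\epsilon/2-g_j)} .
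\]
As in Proposition~\ref{prop:decay}, we also have $Z_J\ge e^{-\alpha J\gamma_G}$.
Hence
\[
  \min_{j<J}g_j\le\gamma_G+\frac\epsilon2+\frac{\ln n}{\alpha J}\le\phi_G+\epsilon .
\]
Theorem~\ref{thm:round} applies to $e^{-M_j}/Z_j$ for the minimizing index $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first assertion, $m$ may be arbitrary.
Since $G$ is connected, $\phi_G\ge\min_e\bar w(e)$.
The ellipsoid method~\cite{GLS} minimizes the convex function $\ca E$ over $\{K\succeq0\mid\tr K=1\}$ to additive error $(\eta/3)\min_e\bar w(e)$ in polynomial time.
By Lemma~\ref{lem:relax}, the resulting kernel has $\ca E(K)\le(1+\eta/3)\phi_G$.
Apply Theorem~\ref{thm:round} with $\eta/3$ in place of $\eta$, using $\lceil24/\eta\rceil$ samples of $\bm z$.
With probability at least $1-e^{-2}$, this gives conductance at most $(1+\eta/3)^2\Psi_G(\phi_G)\le(1+\eta)\Psi_G(\phi_G)$.

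Now let $m=d$, so that $\vol(V)=\bar r\,w(E)$.
The bounds on $\omega_k$ and the concavity of the logarithm give
\[
  \Lambda_G\le\min\Bigl\{\frac2\pi,\ \frac{8\ln\bar r}{\pi\bar r}\Bigr\},\qquad\text{and}\qquad\Lambda_G=\frac4{\pi^2}\ \text{ for graphs}.
\]
Every vertex has $\nu(v)\le1/\bar r\le1/2$, so some set $S$ has $\beta(S)\ge1/3$.
Indeed, take a single vertex with $\nu(v)\ge1/3$ if there is one, and otherwise add vertices until the measure reaches $1/3$.
Consequently,
\begin{equation}\label{eq:trivial}
  \phi_G\le3/\bar r .
\end{equation}
Parts (a)--(c) follow from these bounds and the expansion $\Psi_G(x)=\sqrt{\Lambda_Gx}+16\Lambda_G^{1/4}x^{3/4}+64x$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}

Let $\mu_k$ be the expected maximum of $k$ independent standard Gaussians.
We use two external results, which are needed nowhere else in the paper.
\begin{itemize}
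\item \emph{Exchangeable Gaussians theorem}~\cite[Theorem~1.2]{IM}.
Let $Y_1,\dots,Y_k$ be jointly Gaussian standard vectors in $\RR^N$, with $\mathrm{Cov}(Y_i,Y_j)=cI$ for $i\ne j$, where $c\in[0,1]$.
Among sets $A$ of given Gaussian measure, half-spaces maximize $\Pr[Y_1,\dots,Y_k\in A]$.
\item \emph{Simplex mean width theorem}~\cite[Corollary~2.7]{Mulgund}.
The supremum defining $\omega_k$ is attained by the regular simplex, that is, $\omega_k^2=\frac k{k-1}\mu_k^2$.
(This is elementary for $k=2$, and classical up to a factor $1+o(1)$ as $k\to\infty$.)
\end{itemize}

\paragraph{Construction.}
Fix $\tau\in(0,1)$, $N\ge2$, and $\ell>0$.
Let $Y_i=\sqrt{1-\tau}\,\zeta_0+\sqrt\tau\,\zeta_i$ for $i=1,\dots,k$, where $\zeta_0,\dots,\zeta_k$ are independent standard Gaussian vectors in $\RR^N$.
Partition the unit sphere into finitely many measurable cells of positive measure and diameter at most $\ell$.
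These cells are the vertices.
Let $v_i$ be the cell containing $Y_i/\|Y_i\|$, and give each set $e$ of $2$ to $k$ cells the weight $w(e)=\Pr[\{v_1,\dots,v_k\}=e]>0$.

Let $\sigma$ be the uniform probability measure on the sphere.
Then $d(v)\le k\sigma(v)$ for every cell $v$.
As $\ell\to0$, the cells $v_1,\dots,v_k$ are distinct with probability tending to $1$.
Therefore
\[
  \vol(V)\to k,\qquad \bar r\to k,\qquad \sum_v|\nu(v)-\sigma(v)|\to0,\qquad
  \Lambda_G\to\frac{4\omega_k^2}{\pi k}=\frac{4\mu_k^2}{\pi(k-1)} .
\]

\paragraph{Every set expands.}
Let $y_i$ be the first coordinate of $Y_i$, and let $\Phi$ be the standard normal distribution function.
For $p=\Phi(a)$, put
\[
  C(p)=\Pr[y_1,\dots,y_k\le a],\qquad B(p)=1-C(p)-C(1-p).
\]
We have $C'(p)=k\Pr[y_2,\dots,y_k\le a\mid y_1=a]$.
The variables $y_i-(1-\tau)y_1$ are jointly independent of $y_1$, and the conditional event says that all of them are at most $\tau a$.
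Hence $C'$ is increasing, and $B$ is concave.
As $B(0)=0$, we get $B(p)\ge2pB(1/2)$ for $p\le1/2$.

Let $S$ be a nonempty set of cells with $\sigma(S)=p\le1/2$.
Apply the exchangeable Gaussians theorem to the cone over $S$ and to its complement.
This gives $w(\partial S)\ge B(p)$, while $\vol(S)\le kp$.
Hence $\phi_G\ge2B(1/2)/k$.

Now $B(1/2)$ is the probability that a standard Gaussian falls between the minimum and the maximum of $k$ further independent Gaussians of variance $\tau/(1-\tau)$.
By dominated convergence, $B(1/2)=(1+o(1))\sqrt{2/\pi}\,\mu_k\sqrt\tau$ as $\tau\to0$.
Thus, uniformly in $N$ and $\ell$,
\begin{equation}\label{eq:sharp-lower}
  \phi_G^2\ge(1-o(1))\,\frac{8\mu_k^2\tau}{\pi k^2}\qquad(\tau\to0).
\end{equation}

\paragraph{The energy is small.}
Choose a point $x_v$ in each cell, and let $K$ be the Gram kernel of $X_v=x_v-\Av_ux_u$.
We first let $\ell\to0$, and then $N\to\infty$.
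In the first limit, $\tr K\to1$, and $\ca Q(K)$ tends to $2/k$ times the expected squared radius of $\{Y_i/\|Y_i\|\}_{i\le k}$.
In the second limit, all squared distances between these $k$ points tend to $2\tau$ in probability.
The squared radius then tends to $\tau(k-1)/k$, which is that of the regular simplex.
So $\ca Q(K)\to2\tau(k-1)/k^2$.

Since $\bm\delta_u(v)=2-2\langle x_u,x_v\rangle$, we have $F(\bm\delta_u)\le4\Av_v|\langle x_u,x_v\rangle|$.
Hence $\limsup_{\ell\to0}\ca T(K)\le2/\sqrt N$.
For $N$ large in terms of $\tau$, and $\ell$ small in terms of both, we conclude that
\[
  \gamma_G\le(1+\tau)\frac{2\tau(k-1)}{k^2},\qquad
  \Lambda_G\gamma_G\le(1+\tau)^2\,\frac{8\mu_k^2\tau}{\pi k^2}.
\]
Compare this with~\eqref{eq:sharp-lower} for small $\tau$.
The theorem follows, because $g(T)\to\gamma_G$ by Proposition~\ref{prop:decay}. \qed

\section{Proofs of Section~\ref{sec:main}}\label{sec:lemmas}

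\subsection{Proof of Lemma~\ref{lem:spread}}

Since $\Av_uK(u,v)=0$ and $\Av_u\bm h(u)=1$, we have $\Av_u\bm\delta_u=\1+\bm h$.
The convexity of $F$ gives $F(\bm h)\le\Av_uF(\bm\delta_u)\le2g$.

The mean of $\bm\delta_u$ is $\bm h(u)+1$.
By~\eqref{eq:mean} and Lemma~\ref{lem:sweep},
\begin{equation}\label{eq:flat}
  \Av_{u,v}\bigl|\bm h(v)-1-2K(u,v)\bigr|\le2\,\Av_u\dev(\bm\delta_u)\le\frac2\kappa\Av_uF(\bm\delta_u)\le\frac{4g}\kappa .
\end{equation}
Moving the average over $u$ inside the absolute value gives $\Av_v|\bm h(v)-1|\le4g/\kappa$.
As $\bm h-\1$ has mean zero, this proves the second claim.
Together with~\eqref{eq:flat} and the triangle inequality, it also gives $2\Av_{u,v}|K(u,v)|\le8g/\kappa$, which is the third. \qed

\subsection{Proof of Lemma~\ref{lem:hyperplane}}

The claim is trivial for $\rho\ge1$, so assume $\rho<1$.
Then the center $c$ of the ball is nonzero.
With $\hat c=c/\|c\|$, we have
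\[
  a_i:=\langle Y_i,\hat c\rangle\ge\frac{(1-\rho^2)+\|c\|^2}{2\|c\|}\ge\sqrt{1-\rho^2}.
\]
Hence $Y_i=a_i(\hat c+y_i)$, where $y_i\perp\hat c$ and $\|y_i\|\le\rho/\sqrt{1-\rho^2}$.

The signs can differ only if $-\langle\zeta,\hat c\rangle$ lies between $\min_i\langle\zeta,y_i\rangle$ and $\max_i\langle\zeta,y_i\rangle$.
The variable $\langle\zeta,\hat c\rangle$ is independent of this interval, and its density is at most $1/\sqrt{2\pi}$.
The expected length of the interval is at most $2\omega_k\rho/\sqrt{1-\rho^2}$.
So the probability $q$ in question satisfies $q\sqrt{1-\rho^2}\le\sqrt{2/\pi}\,\omega_k\rho$.
Finally, $q\le q\sqrt{1-\rho^2}+\rho^2$, because $q\le1$ and $1-\sqrt{1-\rho^2}\le\rho^2$. \qed

\section{Proof of Theorem~\ref{thm:directed}}

Below, $\max_{(u,v)\in e}$ ranges over $u$ in the tail and $v$ in the head of $e$.
The case $\phi_G=0$ is solved by testing the strong connectivity of the directed graph formed by these pairs.
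So assume $\phi_G>0$, which implies $\phi_G\ge\min_e\bar w(e)$.
Put
\[
  \vec F(\bm x)=\sum_e\bar w(e)\max_{(u,v)\in e}\bigl(\bm x(u)-\bm x(v)\bigr)_+ ,\qquad L=\sum_e\bar w(e)\ln|e|\le\frac{\ln\bar r}{\bar r}.
\]
Lemma~\ref{lem:sweep} holds for $\vec F$, and~\eqref{eq:trivial} holds as well, with the same proofs.
We use the energy
\[
  \vec{\ca E}(K)=\min_{\bm y\in\RR^V}\max\Bigl\{\sum_e\bar w(e)\max_{(u,v)\in e}\bigl(\bm\delta_u(v)+\bm y(u)-\bm y(v)\bigr)_+,\ \ \vec F(\bm h+\bm y)\Bigr\}.
\]
It is the value of a linear program, and it is finite, convex, and positively homogeneous.

Choose $S$ with $\vec F(\1_S)=\phi_G\beta(S)>0$, and let $s=\nu(S)$.
Take $X_v=\1_S(v)-s$ and $\bm y=\1_S$.
The two terms in the maximum equal $2\vec F(\1_S)$ and $(2-2s)\vec F(\1_S)$.
Both are at most $4\phi_G\,s(1-s)=4\phi_G\tr K$.
Hence there is a kernel $K\succeq0$ with $\tr K=1$ and $\vec{\ca E}(K)\le5\phi_G$.
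The heat equation for $\vec{\ca E}$ reaches one, after normalization, at time $(\ln n)/\phi_G$, and the ellipsoid method finds one in polynomial time.
Fix such a $K$, with a minimizing $\bm y$, and put $g=\max\{\vec{\ca E}(K),\min_e\bar w(e)\}\le5\phi_G$.

As $\bm\delta_u\ge0$, both $\vec F(\bm y)$ and $\vec F(\bm h+\bm y)$ are at most $g$.
If $\bm y$ or $\bm h+\bm y$ has a sweep set of conductance at most $4g$, we are done by~\eqref{eq:trivial}.
Otherwise, Lemma~\ref{lem:sweep} gives $\dev(\bm h)\le\dev(\bm h+\bm y)+\dev(\bm y)\le1/2$.
For a median $c$ of $\bm h$, the variance of $\sqrt{\bm h}$ satisfies
\[
  1-\bigl(\Av_v\|X_v\|\bigr)^2\le\Av_v\bigl(\sqrt{\bm h(v)}-\sqrt c\bigr)^2\le\Av_v|\bm h(v)-c|\le\frac12 .
\]
Thus $\Av_v\|X_v\|\ge1/\sqrt2$.

Let $\bm\xi(v)=\langle\zeta,X_v\rangle$, which has mean zero over $v$.
By~\eqref{eq:mean}, we have $\Ex\,\dev(\bm\xi)\ge\frac12\sqrt{2/\pi}\,\Av_v\|X_v\|\ge1/(2\sqrt\pi)$.
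Also $\Ex\,\dev(\bm\xi)^2\le\tr K=1$.
The Paley--Zygmund inequality shows that $\dev(\bm\xi)\ge1/(4\sqrt\pi)$ with probability at least $1/(16\pi)>1/51$.

Write $\bm\xi(u)-\bm\xi(v)=\sqrt{\bm\delta_u(v)}\,N_{uv}$, where $N_{uv}$ is a standard Gaussian, or is zero if $\bm\delta_u(v)=0$.
Put $a=\sqrt{g/L}$.
Since $a|\bm\xi(u)-\bm\xi(v)|\le\bm\delta_u(v)+a^2N_{uv}^2/4$, both choices of sign satisfy
\[
  \vec F(\bm y\pm a\bm\xi)\le g+a^2H,\qquad\text{where } H=\sum_e\bar w(e)\max_{(u,v)\in e}\frac{N_{uv}^2}4 .
\]
From $\Ex e^{N_{uv}^2/4}\le\sqrt2$ and Jensen's inequality, we get $\Ex H\le\sum_e\bar w(e)\ln(\sqrt2\,|e|^2)\le3L$.
So $H\le300L$ with probability at least $99/100$.

With probability at least $1/51-1/100>1/110$, both events occur.
In that case $\vec F(\bm y\pm a\bm\xi)\le301g$ for both signs.
For at least one sign, the triangle inequality gives $\dev(\bm y\pm a\bm\xi)\ge a\,\dev(\bm\xi)\ge a/(4\sqrt\pi)$.
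By Lemma~\ref{lem:sweep}, the corresponding vector has a sweep set of conductance $O(g/a)=O(\sqrt{gL})=O(\sqrt{\phi_G\ln\bar r/\bar r})$.
A constant number of repetitions raises the success probability to $3/4$. \qed

\begin{thebibliography}{99}

\bibitem{ACMM}
A.~Agarwal, M.~Charikar, K.~Makarychev, and Y.~Makarychev.
$O(\sqrt{\log n})$ approximation algorithms for min UnCut, min 2CNF deletion, and directed cut problems.
In \emph{STOC}, 2005.

\bibitem{Alon}
N.~Alon.
Eigenvalues and expanders.
\emph{Combinatorica}, 6(2):83--96, 1986.

\bibitem{AM}
N.~Alon and V.~D. Milman.
$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators.
\emph{J. Combin. Theory Ser. B}, 38(1):73--88, 1985.

\bibitem{ACDOT}
K.~Ameranis, A.~Chen, A.~DePavia, L.~Orecchia, and E.~Tani.
Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians.
arXiv:2307.11042, 2023.

\bibitem{AK}
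S.~Arora and S.~Kale.
A combinatorial, primal-dual approach to semidefinite programs.
\emph{J. ACM}, 63(2), 2016.

\bibitem{ARV}
S.~Arora, S.~Rao, and U.~Vazirani.
Expander flows, geometric embeddings and graph partitioning.
\emph{J. ACM}, 56(2), 2009.

\bibitem{AC}
J.-P. Aubin and A.~Cellina.
\emph{Differential Inclusions}.
Springer, 1984.

\bibitem{Carlen}
E.~Carlen.
Trace inequalities and quantum entropy: an introductory course.
In \emph{Entropy and the Quantum}, Contemp. Math. 529, AMS, 2010.

\bibitem{CLTZ}
T-H.~H. Chan, A.~Louis, Z.~G. Tang, and C.~Zhang.
Spectral properties of hypergraph Laplacian and approximation algorithms.
\emph{J. ACM}, 65(3), 2018. arXiv:1605.01483.

\bibitem{Chung}
F.~Chung.
The heat kernel as the pagerank of a graph.
\emph{Proc. Natl. Acad. Sci. USA}, 104(50):19735--19740, 2007.

\bibitem{FS}
U.~Feige and G.~Schechtman.
On the optimality of the random hyperplane rounding technique for MAX CUT.
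\emph{Random Structures Algorithms}, 20(3), 2002.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson.
Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.
\emph{J. ACM}, 42(6), 1995.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{IMTY}
M.~Ikeda, A.~Miyauchi, Y.~Takai, and Y.~Yoshida.
Finding Cheeger cuts in hypergraphs via heat equation.
arXiv:1809.04396, 2018.

\bibitem{IM}
M.~Isaksson and E.~Mossel.
Maximally stable Gaussian partitions with discrete applications.
\emph{Israel J. Math.}, 189, 2012. arXiv:0903.3362.

\bibitem{KB}
R.~Kamal and A.~Bagchi.
A Cheeger inequality for hypergraphs and its applications.
arXiv:2609.16286, 2026.

\bibitem{LTW}
L.~C. Lau, K.~C. Tung, and R.~Wang.
Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues.
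In \emph{STOC}, 2023. arXiv:2211.09776.

\bibitem{LTW2}
L.~C. Lau, K.~C. Tung, and R.~Wang.
Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues.
arXiv:2306.09128, 2023.

\bibitem{LR}
T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
\emph{J. ACM}, 46(6), 1999.

\bibitem{LM}
A.~Louis and Y.~Makarychev.
Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion.
\emph{Theory of Computing}, 12(17):1--25, 2016.

\bibitem{LRV}
A.~Louis, P.~Raghavendra, and S.~Vempala.
The complexity of approximating vertex expansion.
In \emph{FOCS}, 2013. arXiv:1304.3139.

\bibitem{Mulgund}
A.~Mulgund.
Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture.
arXiv:2607.14087, 2026.

\bibitem{OSV}
L.~Orecchia, S.~Sachdeva, and N.~K. Vishnoi.
Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator.
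In \emph{STOC}, 2012.

\bibitem{RS}
P.~Raghavendra and D.~Steurer.
Graph expansion and the unique games conjecture.
In \emph{STOC}, 2010.

\bibitem{RT}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In \emph{SODA}, 2012.

\bibitem{Yoshida}
Y.~Yoshida.
Cheeger inequalities for submodular transformations.
In \emph{SODA}, 2019. arXiv:1708.08781.

\end{thebibliography}
\end{document}
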